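# Vector-valued Privacy-Preserving Average Consensus on Matrix-weighted Networks with Unknown Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan, Shao, Lu, Mesbahi, Li and Xi obtained privacy-preserving average consensus for $d$-dimensional states from matrix-weighted coupling, using at least three virtual states per agent and rank-two weights. Their initial weights depend on which agents are adversarial. This paper removes that dependence and determines how many virtual states are then needed. We consider connected undirected graphs of maximum degree $\Delta\ge2$, honest-but-curious coalitions, and edge weights drawn independently of one another and of the inputs. The whole lifted state must reach average consensus.

For every $d$, one virtual state suffices, with bounded positive semi-definite weights of rank one that are known only to their endpoints. For bounded inputs, every coalition then learns only the input sums over the connected groups of legitimate agents, up to an arbitrarily small total variation error. If unbounded signed gains are allowed with arbitrarily small probability, one virtual state also gives the exact indistinguishability of Pan et al., almost surely and for all real inputs. One virtual state is necessary in both cases. Exact indistinguishability with bounded weights needs at least $\Delta-1$ virtual states, and $\Delta+2$ suffice. With public weights, $d(\Delta-1)$ are necessary and $d\Delta$ suffice, and the lower bound is attained on every bipartite graph.

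## 1. Introduction

In average consensus, agents exchange messages with their neighbors until all of them hold the mean of their initial states. These states are often vectors, such as positions or local model parameters, that their owners wish to keep confidential. The standard iteration discloses them in its first step. A privacy-preserving average consensus (PPAC) algorithm must prevent this without changing the limit, and usually without knowing which neighbors can be trusted.

### Literature Review

Independent noise gives differential privacy at the expense of exactness (Nozari et al. [6]). Noise that cancels over time retains exactness (Mo and Murray [5]), as does homomorphic encryption (Ruan et al. [12]). With masks that cancel across edges, Gupta et al. [3, 4] reveal only the sums over connected groups of legitimate agents, and obtain perfect privacy for bounded inputs. Sabater et al. [13] analyze Gaussian edge masks by routing a change of input through the legitimate subgraph. An agent whose neighbors all collude cannot be protected in these information-theoretic settings; see Ye et al. [18].

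A second line of work enlarges the state instead of injecting signals. Wang [17] splits each state in two, which adds $d$ coordinates, and lets the initial gains range over all real numbers. Ramos et al. [11] attach a small network to every agent. Edge decomposition [2] uses a number of substates that grows with the degree.

The closest work is that of Pan et al. [7], which builds on matrix-weighted consensus [10, 15, 16]. There the only operation is diffusive coupling through a matrix shared by the two ends of an edge. With $d'\ge3$ virtual states and switching rank-two weights, their Theorems 1 and 4 give exact average consensus and privacy for each agent that has a legitimate neighbor. Shang [14] extends the method to matrix-scaled consensus. The same authors also have a journal article on the subject [8], whose text we have not consulted; all comparisons here are with [7].

Three limitations of [7] concern us. The initial weight of an edge depends on whether it leads to an adversary, and Example 1 shows that this knowledge is essential. The initial weights between legitimate agents are arbitrary matrices. Finally, the guarantee says that other inputs are possible, but not that they are comparably likely.

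**Contributions.** We keep the protocol of [7] and require a single design to work against every coalition. The table gives the least number $d'$ of virtual states on a connected graph of maximum degree $\Delta\ge2$. *Statistical privacy* means an arbitrarily small total variation error on any prescribed bounded set of inputs. *Exact privacy* is the indistinguishability notion of [7], required almost surely and extended to all inputs with the same group sums.

| Edge weights | Statistical privacy | Exact privacy |
|---|---|---|
| secret, unrestricted | $1$ | $1$ |
| secret, bounded | $1$ | between $\Delta-1$ and $\Delta+2$ |
| public | between $d(\Delta-1)$ and $d\Delta$ | between $d(\Delta-1)$ and $d\Delta$ |

All upper bounds use symmetric weights of rank at most one. In the last two rows the weights are positive semi-definite, and the disagreement never increases. If the edges can be properly colored with $\Delta$ colors, both entries of the last row equal $d(\Delta-1)$.

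The first row improves the main result of [7]. It removes the knowledge of the adversaries, lowers $d'$ from three to the optimal value one, lowers the rank from two to one, and adds a quantitative guarantee. The costs are a preparation stage of $O(d\Delta)$ steps and a coloring of the graph.

Privacy up to group sums is already known for additive masks, which lie outside this protocol class, and our lower bounds do not apply to them. What is new is its attainment by symmetric diffusive coupling alone, with one extra coordinate for every $d$, together with the lower bounds. We borrow lifting and switching from [7], the use of secret gains from [17], and the routing of input changes along edges from [3, 13].

The problem is formulated in §2 and the algorithms are given in §3. Consensus and privacy are proved in §4 and §5, and the lower bounds in §6. An example follows in §7, and §8 concludes.

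## 2. Notation and Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple graph with $n$ nodes, neighbor sets $\mathcal N_i$ and maximum degree $\Delta$. Let $\lambda_2$ be the second smallest eigenvalue of its scalar Laplacian $L_{\mathcal G}$. We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{TV}$ for total variation distance.

**Assumption 1.** The graph $\mathcal G$ is undirected and connected, and $n\ge3$. In particular $\Delta\ge2$.

Orient each edge arbitrarily. For $e=(b,m)$, put $B_{be}=1$, $B_{me}=-1$, and $B_{ie}=0$ for all other $i$. Two distinct edges are *adjacent* if they share an endpoint.

### 2.1. Matrix-weighted Average Consensus

Agent $i$ holds an input $p_i\in\mathbb R^d$ and chooses a virtual state $z_i\in\mathbb R^{d'}$. It starts from $x_i(0)=(z_i,p_i)\in\mathbb R^D$, where $D=d+d'$, and follows

$$x_i(k+1)=x_i(k)+\sum_{j\in\mathcal N_i}A_{ij}(k)\big(x_j(k)-x_i(k)\big),\qquad A_{ij}(k)=A_{ji}(k)\in\mathbb R^{D\times D}.\tag{1}$$

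The step size of [7] is absorbed into the weights. For $e=(b,m)$, write $A_e=A_{bm}$ and $w_e=x_m-x_b$. Then (1) becomes

$$x_i(k+1)=x_i(k)+\sum_e B_{ie}A_e(k)w_e(k),\tag{2}$$

or $x(k+1)=(I-L(k))x(k)$, where $L(k)$ is the matrix-valued Laplacian. The sum of the states is constant. As in [7], *average consensus* means that every lifted state $x_i(k)$ tends to $\frac1n\sum_jx_j(0)$.

### 2.2. Consensus with Privacy

At time $k$, agent $j$ sends its neighbor $i$ only the message $y_{j\to i}(k)=A_{ij}(k)x_j(k)$.

**Definition 1.** An *algorithm* specifies a probability law for each $z_i$, which may depend on $p_i$, and a law for the weight sequence of each edge, which does not depend on the inputs. All these draws are independent. No law depends on which agents are adversarial.

A weight profile is *admissible* if each of its sequences lies in the support of its law (in the product topology) and it drives every $x(0)$ to average consensus. We require the drawn profile to be admissible almost surely. An *execution* with input $p$ consists of an admissible profile and virtual states in the supports of their laws.

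An algorithm is called

- *public* if its weights are deterministic;
- *bounded* if every $A_e(k)$ has bounded support;
- *dissipative* if every admissible profile has symmetric positive semi-definite weights and $L(k)\preceq I$ for all $k$.

A dissipative algorithm has $\|A_e(k)\|\le\frac12$, so it is bounded.

### 2.3. Attacker Model and Privacy Definition

A coalition $\mathcal V_{\mathcal A}$ of honest-but-curious agents follows (1), knows the graph and the algorithm, and pools its observation

$$\mathcal O=\big(x_a(k),\,A_{aj}(k),\,y_{j\to a}(k)\big)_{a\in\mathcal V_{\mathcal A},\ j\in\mathcal N_a,\ k\ge0}.$$

The other agents form the legitimate set $\mathcal V_{\mathcal B}$. An edge is *legitimate* if both endpoints are. The weights and messages on such edges are not observed.

Two inputs are *equivalent*, written $p\sim\bar p$, if they agree on $\mathcal V_{\mathcal A}$ and have the same sum over each connected component of $\mathcal G[\mathcal V_{\mathcal B}]$. Routing along a spanning forest shows that this holds exactly when

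$$\bar p_i-p_i=\sum_eB_{ie}\xi_e\qquad(i\in\mathcal V)\tag{3}$$

for some vectors $\xi_e\in\mathbb R^d$ that vanish off the legitimate edges. Let $\rho(p,\bar p)$ be the minimum of $(\sum_e\|\xi_e\|^2)^{1/2}$ subject to (3). For example, transferring $\xi$ between two legitimate neighbors gives $\rho\le\|\xi\|$.

**Definition 2.** An algorithm is *exactly private* if the following holds for every coalition and every input $p$: almost surely, every $\bar p\sim p$ has an execution that produces the same observation.

It is *$(R,\varepsilon)$-private* if, for every coalition, the laws $P_p$ of the observation satisfy $\mathrm{TV}(P_p,P_{\bar p})\le\varepsilon$ whenever $p\sim\bar p$ and all entries of $p$ and $\bar p$ lie in $[-R,R]$.

**Remark 1.** Suppose $b\in\mathcal V_{\mathcal B}$ has a legitimate neighbor $m$. Any $\bar p_b$ extends to an equivalent input by setting $\bar p_m=p_m+p_b-\bar p_b$. So exact privacy implies, almost surely, Definition 2 of [7].

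No coarser equivalence is possible. A nonempty coalition knows the consensus value and every term $A_e(k)w_e(k)$ on the edges leaving a legitimate component. By (2), it knows the initial sum of that component.

### 2.4. Objectives

We seek algorithms that meet Definition 2 with weights of rank one and with $d'$ as small as possible.

## 3. Algorithm Design

We first explain why the design of [7] needs to know the coalition.

**Example 1.** In [7], the initial weight on an edge to an adversary is a positive combination of the projections onto two vectors $v_1,v_D$ of a fixed orthogonal basis. At time $r=1,\dots,D-1$, every weight combines the projections onto $v_r$ and $v_D$.

Suppose the agents do not know whom to trust and use this cautious initial weight on every edge. A neighbor of $b$ learns $v_1^\top x_b(0)$ and $v_D^\top x_b(0)$ at time $0$. For $2\le r\le D-1$, the component $v_r^\top x_b$ stays constant until time $r$, when it is disclosed. Thus one neighbor recovers $x_b(0)$. If instead an edge to an adversary receives an invertible initial weight, the first message discloses $x_b(0)$.

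The obstacle is that a symmetric weight can move an agent only in directions that it also reveals. We overcome it by alternating between two nearby directions.

### 3.1. Agent State Lifting

Fix a proper edge coloring $c:\mathcal E\to\{1,\dots,\chi\}$. By the classical theorems of Vizing and König [1, Chapter 5], one can take $\chi\le\Delta+1$ on every graph and $\chi=\Delta$ on bipartite graphs. Fix also a proper vertex coloring $\kappa:\mathcal V\to\{0,\dots,\Delta\}$. Both colorings are public.

**Step 1: Agent state lifting.** Choose an amplitude $Z>0$, take $d'=1$, and set $z_i=Z\kappa(i)$.

Let $\mathbf e_0$ be the virtual unit vector and $\mathbf e_1,\dots,\mathbf e_d$ the real ones. Put

$$\theta=\chi^{-1/2},\qquad \mathbf v_l=\mathbf e_0+\theta\mathbf e_l,\qquad K=4d\chi,\qquad \gamma=\frac1{128\Delta^2K}.$$

### 3.2. Dynamic Matrix-valued Edge Weight

**Step 2: Preparation.** The times $0,\dots,K-1$ are divided into rounds $(l,c)$, with $1\le l\le d$ and $1\le c\le\chi$, in lexicographic order. Round $(l,c)$ has four steps, each with a direction $u_k$ and a set of active edges.

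| Step of the round | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| direction $u_k$ | $\mathbf e_0$ | $\mathbf v_l$ | $\mathbf v_l$ | $\mathbf e_0$ |
| active edges | all | color $c$ | all | color $c$ |

We call steps 2 and 4 *solo steps of color $c$*. An inactive edge has weight zero. An active edge has weight

$$A_e(k)=a_e(k)\,u_ku_k^\top.\tag{4}$$

The gains $a_e(k)$ are independent and known only to the endpoints of $e$. They have density $\psi^2$, where $\psi(a)=\sqrt{2/\gamma}\,\sin(\pi a/\gamma)$ on $[0,\gamma]$ and $\psi=0$ elsewhere.

**Step 3: Averaging.** From then on, all edges use the weight $\frac1{2\Delta}\mathbf e\mathbf e^\top$, where $\mathbf e$ cycles through the $D$ coordinate vectors.

**Algorithm 1** ($d'=1$). Run (1) with Steps 1–3.

### 3.3. Variants for Exact Privacy and Public Weights

In Algorithms 2 and 3, each edge is independently declared *exceptional* with probability $q\in(0,1)$. The other edges follow Step 2.

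**Algorithm 2** ($d'=1$). Run Algorithm 1, except that an exceptional edge draws its gains in (4) independently from the standard normal law.

**Algorithm 3** ($d'=\chi+1$). Add $\chi$ further virtual coordinates, with unit vectors $\mathbf h_1,\dots,\mathbf h_\chi$ and independent standard normal initial values. Whenever an exceptional edge of color $c$ is active in Step 2, it uses

$$A_e(k)=\alpha\,(\mathbf h_c+\tau u_k)(\mathbf h_c+\tau u_k)^\top,\qquad \alpha=\frac1{6\Delta},\tag{5}$$

with a fresh $\tau$ uniform on $[-1,1]$. At time $K$, every edge $e$ uses $\frac12\mathbf h_{c(e)}\mathbf h_{c(e)}^\top$. Step 3 starts at time $K+1$.

**Algorithm 4** ($d'=d(\chi-1)$, public). Identify $\mathbb R^D$ with $\mathbb R^\chi\otimes\mathbb R^d$, the last block being the real state. In this algorithm $\mathbf e_l$ denotes a unit vector of $\mathbb R^d$. The virtual coordinates are independent and normal, with mean zero and variance $Z^2$.

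Choose an orthonormal basis $g_1,\dots,g_\chi$ of $\mathbb R^\chi$ whose last entries all equal $\chi^{-1/2}$. At time $l-1$, for $1\le l\le d$, the edges of color $c$ use $\frac12(g_c\otimes\mathbf e_l)(g_c\otimes\mathbf e_l)^\top$. Step 3 starts at time $d$.

In all four algorithms, the weights are symmetric of rank at most one, so a message amounts to one real number.

## 4. Average Consensus Analysis

Let $\omega(k)=x(k)-\mathbf 1_n\otimes\frac1n\sum_ix_i(0)$, and let $K'$ be the time at which Step 3 starts.

**Theorem 1.** *Under Assumption 1, Algorithms 1–4 achieve average consensus for every initial state and all weights in the supports of their laws, with*

$$\|\omega(k)\|\le\Big(1-\frac{\lambda_2}{2\Delta}\Big)^{\lfloor (k-K')/D\rfloor}\|\omega(K')\|\qquad(k\ge K').$$

*Algorithms 1, 3 and 4 are dissipative, and for them $\|\omega(k)\|$ is nonincreasing from $k=0$.*

The proof uses a bound on the Laplacian.

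**Lemma 1.** *One has $0\preceq L(k)\preceq I$ in each of the following cases:*

1. *all weights are positive semi-definite with norm at most $1/(2\Delta)$;*
2. *$A_e(k)=\frac12r_er_e^\top$, where the vectors $r_e$ at each node are orthonormal.*

*Proof.* We have $x^\top Lx=\sum_ew_e^\top A_ew_e\ge0$. In case 1, the term of $e=(b,m)$ is at most $(\|x_b\|^2+\|x_m\|^2)/\Delta$. In case 2, it is at most $(r_e^\top x_b)^2+(r_e^\top x_m)^2$. In both cases the sum is at most $\|x\|^2$. ∎

*Proof of Theorem 1.* We have $\omega(k+1)=(I-L(k))\omega(k)$, and $\sum_i\omega_i(k)=0$ for all $k$. Since $\|u_k\|^2\le2$, case 1 of Lemma 1 covers (4) with gains in $[0,\gamma]$, as well as (5) and Step 3. Case 2 covers the remaining steps of Algorithms 3 and 4. This proves dissipativity and monotonicity.

During $D$ steps of averaging, each coordinate is multiplied once by $I-L_{\mathcal G}/(2\Delta)$. On zero-sum vectors this matrix has norm $1-\lambda_2/(2\Delta)<1$. The stated bound follows. ∎

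## 5. Privacy-preserving Analysis

**Theorem 2.** *Let Assumption 1 hold, and let $d\ge1$.*

**(a)** *In Algorithms 1–3, for every coalition and all $p\sim\bar p$ with entries in $[-Z/8,Z/8]$,*

$$\mathrm{TV}(P_p,P_{\bar p})\le\frac{40\sqrt\chi}{\gamma Z}\,\rho(p,\bar p)+q|\mathcal E|,\tag{6}$$

*where $q=0$ for Algorithm 1.*

**(b)** *Algorithm 2 is exactly private.*

**(c)** *Algorithm 3 is exactly private. The required alternatives exist for every execution, without an exceptional null set.*

**(d)** *Algorithm 4 is exactly private, and $\mathrm{TV}(P_p,P_{\bar p})\le\sqrt\chi\,\rho(p,\bar p)/Z$ for every coalition and all $p\sim\bar p$.*

*Consequently, for any $R,\varepsilon>0$, each algorithm is $(R,\varepsilon)$-private when $Z$ is large enough and $q$ is small enough.*

We need four lemmas. The first reduces the construction of an indistinguishable trajectory to separate conditions on the edges.

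**Lemma 2.** *Let $x$ be a trajectory under the weights $A$. Let vectors $\delta_e(k)\in\mathbb R^D$ and weights $\bar A$ satisfy $\delta_e=0$ and $\bar A_e=A_e$ off the legitimate edges. Suppose that, for all $k$,*

$$\bar A_f(k)\delta_e(k)=0\quad\text{for adjacent }e,f,\tag{7}$$

$$\bar A_e(k)\big(w_e(k)-2\delta_e(k)\big)=A_e(k)w_e(k)+\delta_e(k+1)-\delta_e(k)\quad\text{for all }e.\tag{8}$$

*Then $\bar x_i=x_i+\sum_eB_{ie}\delta_e$ is a trajectory under $\bar A$ with the same observation.*

*Proof.* The difference $\bar w_e$ equals $w_e-2\delta_e$ plus a signed sum of the $\delta_f$ with $f$ adjacent to $e$. By (7) and (8),

$$\bar A_e(k)\bar w_e(k)=A_e(k)w_e(k)+\delta_e(k+1)-\delta_e(k).$$

Substituting in (2) shows that $\bar x$ is a trajectory. For a curious agent $a$ we have $\bar x_a=x_a$, and (7) gives $\bar A_{aj}\bar x_j=A_{aj}x_j$. ∎

The next lemma is the core of the design. It carries a change of input to zero while keeping it orthogonal to every direction used by the other colors.

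**Lemma 3.** *For every color $c$ and every $\xi\in\mathbb R^d$, there is a sequence $\delta(0),\dots,\delta(K)$ with $\delta(0)=\sum_l\xi_l\mathbf e_l$ and $\delta(K)=0$ such that:*

1. *$\delta(k+1)-\delta(k)=t(k)u_k$, where $t(k)=0$ if color $c$ is inactive;*
2. *$u_k^\top\delta(k)=0$ unless $k$ is a solo step of color $c$.*

*The sequence can moreover be chosen to have either one of the following properties:*

3. *$|u_k^\top\delta(k)|\le2|t(k)|$ for all $k$, and $\sum_kt(k)^2\le27\chi\|\xi\|^2$;*
4. *at each solo step $k$ of color $c$, the number $u_k^\top\delta(k)$ avoids one arbitrarily prescribed value.*

*Proof.* We keep the $\mathbf e_0$-component equal to zero between rounds. A round $(l,c')$ involves only the plane spanned by $\mathbf e_0$ and $\mathbf e_l$, so we display only the component in this plane. Let it be $\eta\mathbf e_l$ at the start of the round. The vector $\mathbf v_l^\perp=\mathbf e_l-\theta\mathbf e_0$ is orthogonal to $\mathbf v_l$.

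If $c'\ne c$, use the four increments $t=(-\theta\eta,\,0,\,\theta\eta,\,0)$. They give

$$\eta\mathbf e_l\ \to\ \eta\mathbf v_l^\perp\ \to\ \eta\mathbf v_l^\perp\ \to\ (1+\theta^2)\eta\mathbf e_l\ \to\ (1+\theta^2)\eta\mathbf e_l.$$

Before each step, the vector is orthogonal to the direction of that step.

If $c'=c$, choose any splitting $\eta=\eta'+\eta''$ and use

$$t=\Big(\frac{\eta'}\theta-\theta\eta'',\ -\frac{\eta'}\theta,\ -\frac{\eta''}\theta,\ (\theta+\theta^{-1})\eta''\Big).$$

This gives

$$\eta\mathbf e_l\ \to\ \frac{\eta'}\theta\mathbf v_l+\eta''\mathbf v_l^\perp\ \to\ \eta''\mathbf v_l^\perp\ \to\ -(\theta+\theta^{-1})\eta''\mathbf e_0\ \to\ 0.$$

Orthogonality holds before steps 1 and 3. The component in the plane remains zero in the later rounds $(l,c')$. This proves properties 1 and 2, and $\delta(K)=0$.

At the two solo steps, $u_k^\top\delta(k)$ equals $(\theta+\theta^{-1})\eta'$ and $-(\theta+\theta^{-1})(\eta-\eta')$. Avoiding the prescribed values excludes at most two values of $\eta'$ for each $l$. This gives property 4.

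For property 3, take $\eta''=0$. The only nonzero inner products occur at step 2, where $|u_k^\top\delta(k)|=(1+\theta^2)|t(k)|$. Throughout, $|\eta|\le(1+1/\chi)^\chi|\xi_l|\le3|\xi_l|$. Since $\chi\ge2$, coordinate $l$ contributes at most

$$9\xi_l^2\big(2\chi\theta^2+2\theta^{-2}\big)=18(1+\chi)\xi_l^2\le27\chi\,\xi_l^2$$

to $\sum_kt(k)^2$. ∎

Write $s_e(k)=u_k^\top w_e(k)$. A secret gain is useful only if this number is large, and the next lemma ensures that it is.

**Lemma 4.** *In Algorithm 1, suppose all input entries lie in $[-Z/8,Z/8]$. For $e=(b,m)$ and $k<K$, the number $s_e(k)$ has the sign of $z_m-z_b$, and $|s_e(k)|\ge Z/2$.*

*Proof.* Let $M(k)=\max_i\|x_i(k)\|_\infty$, so that $M(0)\le Z\Delta$. We have $\|u_k\|_\infty\le1$ and $\|u_k\|_1\le2$. Hence one step changes a state by at most $4\gamma\Delta M(k)$ in the maximum norm. The total change during preparation is at most

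$$\big((1+4\gamma\Delta)^K-1\big)Z\Delta\le8\gamma\Delta^2KZ=Z/16.$$

Therefore $|u_k^\top(w_e(k)-w_e(0))|\le Z/4$. Also $|u_k^\top w_e(0)-(z_m-z_b)|\le\theta Z/4\le Z/4$. Finally, $|z_m-z_b|\ge Z$. ∎

For real random variables with densities, let $H$ denote the $L^2$ distance between the square roots of the densities.

**Lemma 5.** *Let $a$ have density $\psi^2$, and let $s,\bar s$ be nonzero numbers of the same sign. For every $t\in\mathbb R$,*

$$H(as,\ a\bar s-t)\le\frac{\pi|t|}{\gamma|s|}+\pi\Big|\ln\frac{\bar s}s\Big|.$$

*Proof.* The metric $H$ is invariant under a common invertible affine map. The function $\psi$ is Lipschitz with compact support, and $\|\psi'\|_2=\pi/\gamma$. Hence $H(as,as-t)\le\pi|t|/(\gamma|s|)$.

The dilations $\psi(a)\mapsto\exp(r/2)\,\psi(a\exp r)$ are isometries of $L^2$, with derivative $\psi/2+a\psi'$ at $r=0$. Integration by parts gives

$$\|\psi/2+a\psi'\|_2^2=\|a\psi'\|_2^2-\tfrac14\le\pi^2.$$

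Thus $H(as-t,a\bar s-t)\le\pi|\ln(\bar s/s)|$. The triangle inequality completes the proof. ∎

*Proof of Theorem 2.* Fix a coalition and $p\sim\bar p$, and let $(\xi_e)$ attain $\rho=\rho(p,\bar p)$ in (3).

For parts (a)–(c), apply Lemma 3 on each legitimate edge $e$, with color $c(e)$ and vector $\xi_e$. Denote the results by $\delta_e$ and $t_e$. Set them to zero on all other edges and for $k\ge K$. Adjacent edges have different colors, so property 2 yields

$$u_k^\top\delta_e(k)=0\quad\text{whenever an edge adjacent to $e$ is active at time }k.\tag{9}$$

**Part (a).** The event that some edge is exceptional has probability at most $q|\mathcal E|$, and this probability is the same under both inputs. We condition on its complement. In Algorithm 3 we also condition on the initial $\mathbf h$-coordinates. These have the same law under both inputs and play no role before time $K$. It therefore suffices to treat Algorithm 1. Choose the sequences with property 3.

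Let $\phi=(\phi_{e,k})$ be a real array indexed by the pairs for which $e$ is active at time $k<K$. Define

$$X_i(k;\phi)=(z_i,p_i)+\sum_{k'<k}\sum_eB_{ie}\phi_{e,k'}u_{k'},\qquad s_{e,k}(\phi)=u_k^\top\big(X_m(k;\phi)-X_b(k;\phi)\big),$$

where $e=(b,m)$. These quantities depend only on entries with time index less than $k$.

In the run with input $p$, put $\phi_{e,k}=a_e(k)s_e(k)$. Then $x_i(k)=X_i(k;\phi)$ and $s_e(k)=s_{e,k}(\phi)$.

In the run with input $\bar p$, whose quantities we mark with bars, put $\phi'_{e,k}=\bar a_e(k)\bar s_e(k)-t_e(k)$. By (2), (3), property 1 and (9), for active $e$,

$$\bar x_i(k)=X_i(k;\phi')+\sum_fB_{if}\delta_f(k),\qquad \bar s_e(k)=s_{e,k}(\phi')-2u_k^\top\delta_e(k).\tag{10}$$

The first observation is a function of $\phi$, and the second is *the same* function of $\phi'$. Indeed, using the respective array:

- the state of a curious agent $a$ is $X_a(k;\cdot)$;
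- the gain on an active edge $e$ at $a$ is the array entry divided by $s_{e,k}(\cdot)$;
- by (9), the message from $j$ on that edge is this gain times $u_ku_k^\top X_j(k;\cdot)$;
- the full state at time $K$ is $X(K;\cdot)$, and all later weights are deterministic.

So it suffices to bound the total variation distance between $\phi$ and $\phi'$.

Order the entries by time, and fix a history that has positive density under both laws. The next entries of $\phi$ and $\phi'$ are distributed as $as$ and $a\bar s-t$, where $t=t_e(k)$. By (10) and property 3, $|\bar s-s|\le4|t|$. Lemma 4 applies to both runs, so $s$ and $\bar s$ have the same sign and magnitude at least $Z/2$. Lemma 5 then bounds the distance $H$ between the two conditional laws by

$$\frac{2\pi|t|}{\gamma Z}+\frac{8\pi|t|}{Z}\le H_{e,k}:=\frac{7|t_e(k)|}{\gamma Z}.$$

Let $\mathcal B$ be the integral of the square root of the product of the two joint densities. For each such history, the corresponding integral of the conditional densities is at least $1-H_{e,k}^2/2$. Integrating the entries from last to first gives $\mathcal B\ge1-\frac12\sum H_{e,k}^2$. By the Cauchy–Schwarz inequality,

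$$\mathrm{TV}\le\sqrt{1-\mathcal B^2}\le\Big(\sum_{e,k}H_{e,k}^2\Big)^{1/2}\le\frac{7\sqrt{27\chi}}{\gamma Z}\,\rho.$$

Since $7\sqrt{27}<40$, this proves (6).

**Part (b).** Fix $p$. Each $s_e(k)$ is a polynomial in the gains, and we claim that it is not the zero polynomial. At $k=0$ it equals $z_m-z_b\ne0$. For $k\ge1$, set all gains to zero except $a=a_e(0)$. Then $s_e(k)$ equals $(1-2a)(z_m-z_b)$ plus a constant, which proves the claim. The gains have a joint density, so almost surely all $s_e(k)$ are nonzero. This event does not depend on $\bar p$.

On this event, use property 4 to make $s_e(k)-2u_k^\top\delta_e(k)\ne0$ at the solo steps of $c(e)$. At the other active steps, this holds by property 2. On each active legitimate edge, replace the gain by

$$\bar a_e(k)=\frac{a_e(k)s_e(k)+t_e(k)}{s_e(k)-2u_k^\top\delta_e(k)},$$

and keep all other weights. Then (8) holds by construction, and (7) follows from (9).

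Every real gain sequence lies in the support, so the new profile is admissible by Theorem 1. The new initial state has input $\bar p$ and unchanged virtual states. Lemma 2 finishes this part.

**Part (c).** Fix any execution, and take any sequences $\delta_e$ from Lemma 3. For a legitimate edge $e$ of color $c$, we apply Lemma 2 with

$$\hat\delta_e(k)=\delta_e(k)+\beta_e(k)\mathbf h_c\quad(k\le K),\qquad \hat\delta_e(k)=0\quad(k>K).$$

The new weights on $e$ will have the form (5) at all active times before $K$, and will be unchanged at other times. Such sequences lie in the support.

Before time $K$, an active adjacent edge has a symmetric weight with range in $\mathrm{span}\{\mathbf h_{c'},u_k\}$, where $c'\ne c$. At time $K$ its range is spanned by $\mathbf h_{c'}$. Hence (9) gives (7), whatever the numbers $\beta_e(k)$ are.

It remains to arrange (8). At inactive times keep $\beta_e$ constant. At an active time $k<K$, write

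$$A_e(k)w_e(k)=F_1\mathbf h_c+F_2u_k,\qquad \mu=\mathbf h_c^\top w_e(k)-2\beta_e(k),\qquad \bar s=u_k^\top\big(w_e(k)-2\delta_e(k)\big).$$

For a weight (5) with parameter $\tau$, condition (8) becomes

$$\alpha\tau(\mu+\tau\bar s)=F_2+t_e(k),\qquad \beta_e(k+1)=\beta_e(k)+\alpha(\mu+\tau\bar s)-F_1.\tag{11}$$

At $\tau=\pm1$, the left side of the first equation equals $\alpha(\bar s\pm\mu)$. By the intermediate value theorem, this equation has a solution in $[-1,1]$ whenever

$$|\mu|\ge|\bar s|+|F_2+t_e(k)|/\alpha.$$

The right side of this condition does not depend on $\beta_e$. The second equation in (11) gives $\beta_e(k+1)=(1-2\alpha)\beta_e(k)+O(1)$, with a bound independent of $\beta_e$ and $\tau$. Since $1-2\alpha>0$ and there are finitely many steps, a sufficiently large $\beta_e(0)$ makes the condition hold at every step.

At time $K$ we have $\hat\delta_e(K)=\beta_e(K)\mathbf h_c$, so the weight $\frac12\mathbf h_c\mathbf h_c^\top$ satisfies (8). The new initial state has input $\bar p$ and unchanged $\mathbf e_0$-coordinates. Its $\mathbf h$-coordinates lie in the support of their normal law. Lemma 2 applies.

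**Part (d).** Take $\bar A=A$ and

$$\delta_e(k)=\sqrt\chi\;g_{c(e)}\otimes\sum_{l>k}\xi_{e,l}\mathbf e_l.$$

Orthogonality of the $g_c$ gives (7). The identity $\delta_e(k+1)=(I-2A_e(k))\delta_e(k)$ gives (8). The real block of $\delta_e(0)$ is $\xi_e$.

By Lemma 2, the initial states $(z,p)$ and $(z+\zeta,\bar p)$ produce the same observation, for a vector $\zeta$ that does not depend on $z$. This proves exact privacy. The vectors $\delta_e(0)$ at each node are orthogonal, so $\|\zeta\|^2\le2\chi\rho^2$. The total variation distance between the normal law of $z$ and its shift by $\zeta$ is at most $\|\zeta\|/(Z\sqrt{2\pi})\le\sqrt\chi\,\rho/Z$.

Finally, there are finitely many coalitions, and $\rho$ is bounded on equivalent inputs with entries in $[-R,R]$. The last assertion of the theorem follows. ∎

**Remark 2.** For Algorithm 1, the bound (6) is $O(d\Delta^{7/2}\rho/Z)$ when $\chi\le\Delta+1$, with a constant independent of $n$. By Theorem 1, the amplitude $Z$ enters the convergence time only through its logarithm.

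**Remark 3.** Exact privacy concerns only the supports of the laws, which is why an arbitrarily small $q$ suffices. The statistical strength of Algorithms 2 and 3 comes from (6). In particular, Algorithm 2 has both guarantees with one virtual state. With probability at least $1-q|\mathcal E|$, all its weights are positive semi-definite and $L(k)\preceq I$.

## 6. Lifting Dimension Analysis

The following bounds apply to every algorithm in the sense of Definition 1. They assume nothing about the rank, symmetry or periodicity of the weight matrices.

**Theorem 3.** *Let Assumption 1 hold, and let $R>0$.*

**(a)** *If an algorithm is exactly private, or $(R,\varepsilon)$-private with $\varepsilon<\frac12$, then $d'\ge1$.*

**(b)** *If a bounded algorithm is exactly private, then $d'\ge\Delta-1$.*

**(c)** *If a public algorithm is exactly private, or $(R,\varepsilon)$-private with $\varepsilon<1$, then $d'\ge d(\Delta-1)$.*

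Throughout this section, $b$ is a node of degree $\Delta$. We use the coalitions $\mathcal V\setminus\{b,m\}$ with $m\in\mathcal N_b$, which are nonempty since $n\ge3$.

For part (b), let $S_j(k)$ be the span of the rows of all matrices in the support of $A_{bj}(k)$. For $J\subseteq\mathcal N_b$, let $W_J(k)$ be the span of the rows of the drawn matrices $A_{bj}(k')$ with $j\in J$ and $k'\le k$. The next lemma finds neighbors that observe many directions before any other edge at $b$ can use a new one.

**Lemma 6.** *Suppose $d'\le\Delta-2$. Then there are a set $J\subsetneq\mathcal N_b$, a time $T$, and an event $\Omega$ of positive probability on which $\dim W_J(T)>d'$ and*

$$S_j(k)\subseteq W_J(k)\qquad\text{for all }j\in\mathcal N_b\setminus J\text{ and }k<T.\tag{12}$$

*Proof.* We maintain a triple $(J,T,\Omega)$. The event $\Omega$ has positive probability and is determined by the weights on the edges from $b$ to $J$. On it, (12) holds and $\dim W_J(T)\ge|J|$. Start with $J=\emptyset$, $T=0$ and the sure event.

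Suppose $|J|\le d'$. Let $T^*$ be the first time $k$ at which $S_j(k)\not\subseteq W_J(k)$ for some $j\in\mathcal N_b\setminus J$. On $\Omega$ we have $T^*\ge T$.

*Case 1: $T^*=\infty$ almost surely on $\Omega$.* Then all weights at $b$ annihilate every vector orthogonal to $\bigcup_kW_J(k)$. A nonzero such vector placed at $b$, with zero states elsewhere, would be an equilibrium that is not a consensus. Hence, almost surely on $\Omega$, we have $W_J(k)=\mathbb R^D$ for large $k$. Enlarge $T$ and shrink $\Omega$ so that $W_J(T)=\mathbb R^D$ and $T^*=\infty$ on $\Omega$. Since $D>d'$, the lemma follows.

*Case 2: $T^*<\infty$ with positive probability on $\Omega$.* Shrink $\Omega$ so that $T^*$ equals a constant $T'$ and one fixed neighbor $j$ witnesses it. Condition on the weights of the edges from $b$ to $J$. The matrices with a row outside $W_J(T')$ form an open set that meets the support of $A_{bj}(T')$. By independence, $A_{bj}(T')$ lies in this set with positive conditional probability. Intersect $\Omega$ with that event, add $j$ to $J$, and replace $T$ by $T'$. The required properties are preserved.

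The process stops at the latest when $|J|=d'+1\le\Delta-1$. ∎

*Proof of Theorem 3.*

**Part (a).** Suppose $d'=0$. Consensus forces some weight at $b$ to be nonzero at some time, almost surely.

Let $k_0$ be the earliest time at which the support of some $A_{ab}(k_0)$ contains a nonzero matrix, and choose $m\in\mathcal N_b\setminus\{a\}$. In every execution, $x_b(k_0)=p_b$. With positive probability, the curious agent $a$ therefore learns $A_{ab}(k_0)p_b$ for a known nonzero matrix. This contradicts exact privacy.

For statistical privacy, consider the random first time at which some weight at $b$ is nonzero. Since $\Delta\ge2$, there is a neighbor $m$ that is the only neighbor with a nonzero weight at that time with probability at most $\frac12$. Use the coalition $\mathcal V\setminus\{b,m\}$.

Let $P_\xi$ be the law of the observation when $p_b=\xi$, $p_m=-\xi$ and all other inputs vanish. Let $E_\xi$ be the set of observations for which some curious neighbor $a$ of $b$ and some time $k$ satisfy

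$$A_{ab}(k)\ne0\qquad\text{and}\qquad y_{b\to a}(k)=A_{ab}(k)\xi.$$

By the choice of $m$, $P_\xi(E_\xi)\ge\frac12$. A fixed observation belongs to $E_\xi$ only for $\xi$ in a countable union of proper affine subspaces. By Fubini's theorem, $P_0(E_\xi)=0$ for almost every $\xi$. Thus $\mathrm{TV}(P_0,P_\xi)\ge\frac12$ for almost every $\xi\in[-R,R]^d$.

**Part (b).** Suppose $d'\le\Delta-2$, and take $J,T,\Omega$ from Lemma 6. Choose $m\in\mathcal N_b\setminus J$ and use the coalition $\mathcal V\setminus\{b,m\}$. Fix any execution whose weights lie in $\Omega$.

Consider any execution with the same observation, and put $\delta=\bar x_b-x_b$. The curious agents see the same limit in both executions, so the two conserved sums agree. Hence $\bar x_m-x_m=-\delta$. Equality of the messages gives $A_{bj}(k)\delta(k)=0$ for $j\in\mathcal N_b\setminus\{m\}$. With $w=x_m-x_b$, it follows that

$$\delta(k+1)-\delta(k)=\bar A_{bm}(k)\big(w(k)-2\delta(k)\big)-A_{bm}(k)w(k).\tag{13}$$

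Let $O(1)$ denote a bound that is uniform over all these alternative executions. We show by induction on $k\le T$ that both $\delta(k)-\delta(0)$ and the projection of $\delta(0)$ onto $W_J(k)$ are $O(1)$.

Suppose $\delta(k')-\delta(0)=O(1)$ for all $k'\le k$, which is trivial for $k=0$. For $j\in J$ and $k'\le k$,

$$A_{bj}(k')\delta(0)=A_{bj}(k')\big(\delta(0)-\delta(k')\big)=O(1).$$

These matrices are fixed, and their rows span $W_J(k)$. So the projections of $\delta(0)$ and $\delta(k)$ onto $W_J(k)$ are $O(1)$.

If $k<T$, then by (12) the rows of $\bar A_{bm}(k)$ lie in $W_J(k)$. The algorithm is bounded, so $\bar A_{bm}(k)\delta(k)=O(1)$. Now (13) gives $\delta(k+1)-\delta(0)=O(1)$, completing the induction.

Since $\dim W_J(T)>d'$, this space contains a vector $(0,h)$ with zero virtual part and $h\ne0$. Therefore $h^\top(\bar p_b-p_b)=O(1)$. On the event $\Omega$, the coalition confines a nonzero linear functional of $p_b$ to a bounded interval. This contradicts exact privacy.

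**Part (c).** With public weights, the observed states and messages are linear in $x(0)$. For $m\in\mathcal N_b$, consider the initial state equal to $v$ at $b$, to $-v$ at $m$, and to zero elsewhere. Let $U_m$ be the space of those $v\in\mathbb R^D$ for which all states and messages observed by $\mathcal V\setminus\{b,m\}$ vanish.

We first show that $\dim U_m\ge d$. Compare the zero input with the input that has $R\mathbf e_l$ at $b$, $-R\mathbf e_l$ at $m$, and zero elsewhere. Under either privacy assumption, some lifted initial states with these two inputs give the same observation. For statistical privacy, this holds because otherwise the two laws would be carried by disjoint finite-dimensional affine spaces and have distance one.

The difference of these two initial states is invisible to the coalition. Its consensus value is therefore zero, so it has the form above. Thus $U_m$ contains a vector with real part $R\mathbf e_l$ for every $l$, and $\dim U_m\ge d$.

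We next show that the sum of the spaces $U_m$ is direct. Suppose $v_m\in U_m$ and $\sum_mv_m=0$, with some $v_m\ne0$. Let $v_m(k)$ be the state of $b$ in the run defined by $v_m$. Then

$$v_m(k+1)=v_m(k)-2A_{bm}(k)v_m(k),\qquad A_{bj}(k)v_m(k)=0\quad(j\ne m),\qquad v_m(k)\to0.$$

There is consequently a first time $k$ at which $A_{bm}(k)v_m(k)\ne0$ for some $m$. At that time $v_j(k)=v_j$ for all $j\in\mathcal N_b$. Hence

$$0=A_{bm}(k)\sum_jv_j=A_{bm}(k)v_m\ne0,$$

a contradiction. The sum is direct, so $d+d'\ge d\Delta$. ∎

**Remark 4.** Theorems 1–3, with $\chi\le\Delta+1$, give the table in §1. If the graph has a proper edge coloring with $\Delta$ colors, Algorithm 4 attains the bound in part (c). For $d=1$ it then also attains the bound in part (b). Part (b) further shows that, when $\Delta\ge5$, three virtual states cannot give exact privacy against unknown adversaries with any bounded weights.

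## 7. Illustrative Example

Consider the five-node graph of [7], with $d=3$. Its edges have a proper coloring with classes $\{12,34\}$, $\{13,25\}$ and $\{23,45\}$. Thus $\chi=\Delta=3$, and preparation takes $36$ steps.

Let agents $2,4,5$ collude, and transfer $\xi=\mathbf e_1$ from agent $3$ to agent $1$. The legitimate edge $13$ has color $2$. In the coordinates $(\mathbf e_0,\mathbf e_1)$, the sequence of Lemma 3 with $\eta''=0$ is

$$(0,1)\to\big(-\tfrac1{\sqrt3},1\big)\to\big(-\tfrac1{\sqrt3},1\big)\to\big(0,\tfrac43\big)\to\big(0,\tfrac43\big)\to\big(\tfrac4{\sqrt3},\tfrac43\big)\to(0,0).$$

At times $0,\dots,4$ it is orthogonal to the direction in use. At time $5$ only the edges of color $2$ are active, and the difference disappears on the legitimate edge. From time $6$ on, the two trajectories coincide.

On this graph the least number of virtual states is one for statistical privacy with secret weights, and exactly six with public weights. For exact privacy with bounded weights it lies between two and four.

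## 8. Concluding Remarks

Matrix-weighted coupling can protect vector-valued inputs without any knowledge of the adversaries. With secret weights of rank one, a single virtual state is necessary and sufficient for statistical privacy of bounded inputs. The same is true for almost sure exact privacy if unbounded gains are allowed. Exact privacy with bounded weights requires a number of virtual states linear in $\Delta$, and public weights require a number proportional to $d\Delta$.

Two gaps remain. For exact privacy with bounded weights, our bounds differ by at most three. For public weights, they differ by $d$ on graphs that need $\Delta+1$ edge colors. The lower bounds in Theorem 3(b) and (c) also use consensus of the whole lifted state and coalitions of size $n-2$. It would be interesting to determine how much lifting can be saved when either requirement is relaxed.
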